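# Optimal oracle complexity for nonsmooth DC optimization models under distance-to-set penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the minimization of $f_1-f_2+\sum_{i=1}^m\rho_i\mathrm d^2_{K_i}$ over a closed convex set, where $f_1$ is convex and the closed sets $K_i$ are known only through projections. For convex $f_2$ and a compact level set, van Ackooij and de Oliveira proved that a self-stabilizing bundle method has a critical cluster point. We extend the method to weakly convex $f_2$ and show that all its cluster points are critical whenever the objective is bounded below. For convex $f_2$, $L$-Lipschitz $f_1$, small $\varepsilon$ and unrestricted dimension, we then determine the cost of finding an $\varepsilon$-critical point. For every vector of penalties, the optimal number of projections for randomized methods is of order
$$\frac{\Delta}{\varepsilon}\sum_{i=1}^m\min\Big\{1,\frac{\rho_iV}{\rho\,\varepsilon}\Big\},\qquad \rho=\sum_{i=1}^m\rho_i .$$
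Here $\Delta\le V$ are known bounds on the excess of the initial objective value over the infima of the objective and of $f_1-f_2$, respectively. The optimal number of subgradient evaluations is of order $\Delta L^2/(\rho\varepsilon^2)$. A sampled bundle method attains both orders at once. With equal penalties, deterministic methods need order $m\Delta/\varepsilon$ projections, which the original method attains.

**KEYWORDS** Nonsmooth optimization; nonconvex optimization; bundle methods; oracle complexity

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C26; 90C60; 65K10

## 1. Introduction

A model may contain many requirements that one is prepared to violate at a price. An operator may have a preferred operating region for each device and each scenario, and a signal may have to agree approximately with each of many measurements. If these requirements are described by closed sets $K_1,\dots,K_m\subset\mathbb R^n$, and the mandatory ones by a closed convex set $X$, one arrives at
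$$\min_{x\in X}\varphi(x),\qquad \varphi(x):=f(x)+\sum_{i=1}^m\rho_i\mathrm d^2_{K_i}(x),\qquad \mathrm d^2_{K_i}(x):=\min_{p\in K_i}\tfrac12\|p-x\|^2, \tag{1}$$
with penalties $\rho_i>0$ and $f=f_1-f_2$. When $m$ is large, the projections can be the main expense. We ask how many of them are needed.

Majorization methods for such models appear in [2, 3]. Our starting point is the work of van Ackooij and de Oliveira [1], which allows nonsmooth $f$ and multivalued projections. Their first algorithm treats convex $f_1$, weakly convex $f_2$ (a CwC decomposition) and compact $X$. It solves its convex subproblems exactly, and its criticality measure decreases at the rate $1/\sqrt k$. Their second algorithm is a bundle method for convex $f_2$ (a DC decomposition). Unlike the CwC bundle method of [4], it has no proximal term. Their Theorem 3.4 provides one critical cluster point when a level set is compact, and gives no rate.

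Bundle methods have known complexity bounds for convex [5, 6] and weakly convex [7, 8] objectives. For Lipschitz weakly convex objectives, matching lower bounds were recently proved by Li and Pan [9] and by Liu and Wu [10], over an exponentially large range of initial gaps. These results do not count projections. Moreover, $\varphi$ need not be weakly convex.

For sums of $m$ smooth terms, variance reduction replaces the factor $m$ by $\sqrt m$ [11], also within the DC algorithm [12]; see [13] for a matching lower bound. Lower bounds for smooth stochastic problems are given in [14], and sampled projections onto convex sets are studied in [15]. Projections onto nonconvex sets differ from gradients of smooth terms in two ways. They can jump, and their variance is controlled by the objective itself. Both features enter the answer.

Write $\rho=\sum_i\rho_i$, $w_i=\rho_i/\rho$ and
$$M(b):=\sum_{i=1}^m\min\{1,bw_i\}\le\min\{m,b\}.$$
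Let $\Delta\le V$ satisfy
$$\varphi(x^0)-\inf_X\varphi\le\Delta,\qquad \varphi(x^0)-\inf_Xf\le V. \tag{2}$$
Our contributions are the following.

- We extend the self-stabilizing bundle method to weakly convex $f_2$ of unknown modulus. If $\varphi$ is bounded below on $X$, the criticality measures at the stability centres are summable and all cluster points are critical. This covers the settings of both theorems of [1].
- For convex $f_2$, $L$-Lipschitz $f_1$ and $\varepsilon\le\min\{\Delta,L^2/\rho\}$, a sampled variant reaches accuracy $\varepsilon$ in expectation. It uses $O(M(V/\varepsilon)\Delta/\varepsilon)$ expected projections and $O(\Delta L^2/(\rho\varepsilon^2))$ first-order calls. It needs to know $\Delta$ and $V$.
- Our main result is that, for small $\varepsilon$ and unrestricted dimension, no randomized method improves either order. This holds for each vector of penalties, and even if the oracles may be called outside $X$. In particular, the factor $\sqrt m$ of the smooth theory is unattainable.
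- In the same regime and with equal penalties, the bundle method of [1] is optimal among deterministic methods for both oracles.

We write $[m]=\{1,\dots,m\}$. The symbols $\mathrm P_K$, $\mathrm N_X$, $\mathrm{Co}$ and $\partial^{\mathrm C}$ denote the projection, the normal cone, the convex hull and Clarke's subdifferential. Recall that $\partial^{\mathrm C}\mathrm d^2_K(x)=x-\mathrm{Co}\,\mathrm P_K(x)$.

Section 2 presents and analyses the algorithm, and Section 3 proves the lower bounds.

## 2. Sampled CwC bundle algorithm for optimization under distance-to-set penalties

**Assumption 2.1 (Basic requirements):**

(a) (*Hard constraints*) $X$ is nonempty, closed and convex, and $\varphi$ is bounded below on $X$.

(b) (*Soft constraints*) Each $K_i$ is nonempty and closed. A *projection* call at $(i,x)$ returns some point of $\mathrm P_{K_i}(x)$.

(c) (*Objective function*) $f_1:\mathbb R^n\to\mathbb R$ is convex. For some $\mu\ge0$, the function $f_2+\frac\mu2\|\cdot\|^2$ is finite and convex on an open convex set containing $X$. A *first-order* call returns the values of $f_1$ and $f_2$ and one subgradient of each.

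The oracles use fixed but arbitrary selections. We set $\chi:=1+\mu/\rho$, so that $\chi=1$ for convex $f_2$. As in [1], a point $x\in X$ is *critical* if
$$0\in\partial f_1(x)-\partial^{\mathrm C}f_2(x)+\sum_{i=1}^m\rho_i\partial^{\mathrm C}\mathrm d^2_{K_i}(x)+\mathrm N_X(x).$$

Given $x\in X$ and $g,p\in\mathbb R^n$, define
$$F(z):=f(z)+\tfrac\rho2\|z-p\|^2,\qquad Q(z):=f_1(z)-f_2(x)-\langle g,z-x\rangle+\tfrac\rho2\|z-p\|^2,$$
and $v(x,g,p):=Q(x)-\min_XQ$. Note that $F(x)=Q(x)$. If $p=\sum_iw_ip_i$, then $\frac\rho2\|z-p\|^2$ and $\sum_i\frac{\rho_i}2\|z-p_i\|^2$ differ by a constant. Hence, for $g\in\partial^{\mathrm C}f_2(x)$ and $p_i\in\mathrm P_{K_i}(x)$, the number $v(x,g,p)$ is the criticality measure of [1]. To remove the dependence on the selections, put
$$\nu(x):=\min\Big\{v(x,g,p):\ g\in\partial^{\mathrm C}f_2(x),\ p\in\sum_iw_i\,\mathrm{Co}\,\mathrm P_{K_i}(x)\Big\}.$$
We call $x\in X$ *$\varepsilon$-critical* if $\nu(x)\le\varepsilon$.

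The function $v$ is continuous, and Clarke's subdifferential is locally bounded with a closed graph. So the minimum is attained and $\nu$ is lower semicontinuous on $X$. By the optimality conditions for $\min_XQ$, we have $\nu(x)=0$ exactly when $x$ is critical. For smooth data with $f_1=0$ and $X=\mathbb R^n$, one gets $\nu=\|\nabla\varphi\|^2/(2\rho)$. Thus $\varepsilon$ is on the scale of a squared gradient.

The algorithm works in *cycles*, during which the centre $x$ and the vectors $g,p$ are fixed. Let $Q_l$ be $Q$ with $f_1$ replaced by a model $f^{\mathrm M}_l$. The master program and its predicted decrease are
$$z^l:=\operatorname*{argmin}_{z\in X}Q_l(z),\qquad v_l:=F(x)-Q_l(z^l),\qquad l=0,1,\dots \tag{3}$$
We put $z^{-1}:=x$, and write $g_1^l\in\partial f_1(z^l)$ for the oracle's subgradient.

**Assumption 2.2 (Model management):** Each $f^{\mathrm M}_l:\mathbb R^n\to\mathbb R$ is convex and satisfies, on $X$,
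$$f_1(z^{l-1})+\langle g_1^{l-1},\cdot-z^{l-1}\rangle\le f_l^{\mathrm M}\le f_1,\qquad f^{\mathrm M}_l(z^l)+\langle s^l,\cdot-z^l\rangle\le f^{\mathrm M}_{l+1}.$$
Here $s^l\in\partial f^{\mathrm M}_l(z^l)$ is the aggregate subgradient, that is, $0\in s^l-g+\rho(z^l-p)+\mathrm N_X(z^l)$.

---

**Algorithm 1** Sampled CwC bundle method

Choose $x^0\in X$, $\kappa\in(0,1)$, $\delta\ge0$ and $b>0$. Set $q_i=\min\{1,bw_i\}$. For $k=0,1,\dots$, perform the following cycle with $x=x^k$.

1. (*Sampling*) Include each $i$ in a set $I$ independently with probability $q_i$. Compute $p_i\in\mathrm P_{K_i}(x)$ for $i\in I$, and set $p=x+\sum_{i\in I}\frac{w_i}{q_i}(p_i-x)$. Make a first-order call at $x$, obtaining $g\in\partial^{\mathrm C}f_2(x)$. Set $l=0$.
2. (*Master program*) Compute $z^l$ and $v_l$ from (3). If $v_l\le\delta$, end the cycle with $x^{k+1}=x$ and call it *idle*. Otherwise make a first-order call at $z^l$.
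3. (*Serious step*) If $\min\{F(z^l),Q(z^l)\}\le F(x)-\kappa v_l$, find the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $F(x+t(z^l-x))\le F(x)-\kappa tv_l$. End the cycle with $x^{k+1}=x+t(z^l-x)$.
4. (*Null step*) Otherwise update the model, increase $l$ by one and return to Step 2.

---

The *exact variant* takes $b$ so large that all $q_i=1$, and stops at the first idle cycle. If $f_2$ is convex, then $F\le Q$, so Step 3 always takes $t=1$. The exact variant is then Algorithm 2 of [1], with an initial model that contains the linearization at $x^0$.

### 2.1. Convergence analysis

Assumptions 2.1 and 2.2 hold throughout. The tools are familiar ones: null-step recursions as in [5, 6], independent importance sampling [16], a randomly chosen output [17], and a variance bounded through function values [18].

In a given cycle, let $p_i$ be the point that the oracle returns, or would return, at $(i,x)$. Put $\bar p=\sum_iw_ip_i$ and $e=\rho\|p-\bar p\|^2$.

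**Lemma 2.1:** *Every master program of the cycle satisfies*
$$\tfrac\rho2\|z^l-x\|^2\le v_l,\qquad v(x,g,p)\le v_l,\qquad \nu(x)\le2v_l+2e .$$
*Conditionally on the previous cycles, $\mathbb E\,e\le\frac2b(\varphi(x)-f(x))$.*

***Proof:*** We have $v_l\ge Q_l(x)-Q_l(z^l)$, and $Q_l$ is $\rho$-strongly convex. This gives the first inequality. The second follows from $Q_l\le Q$ on $X$.

Let $\bar v=v(x,g,\bar p)$ and let $\bar z$ be the corresponding minimizer. Then $\frac\rho2\|\bar z-x\|^2\le\bar v$, and therefore
$$\bar v=Q(x)-Q(\bar z)+\rho\langle p-\bar p,x-\bar z\rangle\le v_l+\sqrt{2e\bar v}\le v_l+\tfrac12\bar v+e.$$
Since $\nu(x)\le\bar v$, the third inequality follows.

Finally, $\mathbb Ep=\bar p$ and $w_i(1-q_i)/q_i\le1/b$. By independence,
$$\mathbb E\,e=\rho\sum_iw_i^2\frac{1-q_i}{q_i}\|p_i-x\|^2\le\frac1b\sum_i\rho_i\|p_i-x\|^2=\frac2b\big(\varphi(x)-f(x)\big).\qquad\blacksquare$$

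**Proposition 2.2 (Null steps):** *The trial points of a cycle form a bounded set. Let $L>0$ bound the norms of the subgradients of $f_1$ computed in the cycle, and put $A=8L^2/((1-\kappa)^2\rho)$. If step $l$ is null, then $v_l\le2A/(l+2)$.*

***Proof:*** Replacing $f^{\mathrm M}_{l-1}$ by its aggregate linearization changes neither the solution nor the value of the master program. Since $f_l^{\mathrm M}$ dominates that linearization, strong convexity gives
$$v_{l-1}-v_l\ge\tfrac\rho2\|z^l-z^{l-1}\|^2,\qquad l\ge1. \tag{4}$$
Thus $v_l\le v_0$, and boundedness follows from Lemma 2.1.

If step $l\ge0$ is null, then $Q(z^l)>F(x)-\kappa v_l$. Consequently,
$$(1-\kappa)v_l<f_1(z^l)-f_l^{\mathrm M}(z^l)\le\langle g_1^l-g_1^{l-1},z^l-z^{l-1}\rangle\le2L\|z^l-z^{l-1}\|,$$
so that $\frac\rho2\|z^l-z^{l-1}\|^2>v_l^2/A$. For $l=0$, Lemma 2.1 yields $v_0<A$. For $l\ge1$, inequality (4) yields $v_{l-1}\ge v_l+v_l^2/A$, and so
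$$\frac1{v_l}-\frac1{v_{l-1}}\ge\frac1{A+v_l}\ge\frac1{2A}.$$
Summing proves the claim. ■

**Proposition 2.3 (Serious steps):** *The line search needs at most $\lceil\log_2\chi\rceil$ additional calls, and a serious step satisfies*
$$\varphi(x^{k+1})\le\varphi(x^k)-\frac\kappa{4\chi}v_l+\frac e\kappa. \tag{5}$$

***Proof:*** Let $d=z^l-x$. If $t=1$ is rejected, then $Q(z^l)\le F(x)-\kappa v_l$. Weak convexity of $f_2$ and strong convexity of $Q$ give, for $t\in[0,1]$,
$$F(x+td)\le Q(x+td)+\tfrac\mu2t^2\|d\|^2\le F(x)-\kappa tv_l+\tfrac t2\big(\mu t-\rho(1-t)\big)\|d\|^2.$$
Every $t\le1/\chi$ is therefore acceptable. This bounds the number of calls and shows that the accepted step has $t\ge1/(2\chi)$.

Next, $\varphi(z)\le f(z)+\sum_i\frac{\rho_i}2\|z-p_i\|^2$, with equality at $z=x$. Hence
$$\varphi(x+td)-\varphi(x)\le F(x+td)-F(x)+t\rho\langle p-\bar p,d\rangle\le t\big(-\kappa v_l+\sqrt{2ev_l}\big)\le t\Big(-\frac\kappa2v_l+\frac e\kappa\Big).$$
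As $1/(2\chi)\le t\le1$, inequality (5) follows. ■

If $f_1$ is $L$-Lipschitz and $\delta>0$, the two propositions bound the number of first-order calls in any cycle by
$$2+\lceil\log_2\chi\rceil+\frac{16L^2}{(1-\kappa)^2\rho\,\delta}. \tag{6}$$

**Theorem 2.4 (Convergence):** *Consider the exact variant, and let $\Delta\ge\varphi(x^0)-\inf_X\varphi$.*

*(a) Let $\delta=0$. If there are finitely many centres, the last one is critical. Otherwise $\sum_k\nu(x^k)\le4\chi\Delta/\kappa$, and every cluster point of $\{x^k\}$ is critical.*

*(b) Let $\delta>0$. Then the algorithm stops at a $\delta$-critical point after at most $1+4\chi\Delta/(\kappa\delta)$ cycles, each of which uses $m$ projections.*

***Proof:*** Here $p=\bar p$ and $e=0$, so $\nu(x)\le v_l$ by Lemma 2.1. An idle cycle therefore has a $\delta$-critical centre. In a cycle that never ends, $v_l\to0$ by Proposition 2.2. This forces $\delta=0$, and the centre is critical. The remaining claims follow by summing (5) and using the lower semicontinuity of $\nu$. ■

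**Theorem 2.5 (Complexity with sampling):** *Suppose that $f_1$ is $L$-Lipschitz and that (2) holds with $0<\varepsilon\le\Delta\le V$. Run $J$ cycles of Algorithm 1, where*
$$\delta=\frac\varepsilon6,\qquad b=\frac{120\chi V}{\kappa^2\varepsilon},\qquad J=\Big\lceil\frac{24\chi\Delta}{\kappa\varepsilon}\Big\rceil,$$
*and choose $\hat x$ uniformly among $x^0,\dots,x^{J-1}$. Then $\mathbb E\,\nu(\hat x)\le\varepsilon$. The expected number of projections is $JM(b)$, and the number of first-order calls is at most $J$ times (6).*

***Proof:*** The two counts are immediate. Let $e_k$ be the value of $e$ in cycle $k$, and $\hat v_k$ the last predicted decrease of that cycle. Whether the cycle is serious or idle,
$$\varphi(x^{k+1})\le\varphi(x^k)-\frac\kappa{4\chi}\max\{\hat v_k-\delta,0\}+\frac{e_k}\kappa. \tag{7}$$
Put $V_k=\mathbb E\varphi(x^k)-\inf_Xf$. Lemma 2.1 gives $\mathbb Ee_k\le2V_k/b$, and (7) then gives $V_{k+1}\le(1+\frac2{\kappa b})V_k$. Since $2J/(\kappa b)\le5/12$, we obtain $V_k\le2V$ and $\mathbb Ee_k\le4V/b$ for $k<J$. Summing (7) and using Lemma 2.1 again,
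$$\mathbb E\,\nu(\hat x)\le\frac2J\sum_{k<J}\mathbb E(\hat v_k+e_k)\le2\delta+\frac{8\chi\Delta}{\kappa J}+\frac{40\chi V}{\kappa^2b}\le\varepsilon.\qquad\blacksquare$$

## 3. Lower bounds for optimization under distance-to-set penalties

We now allow arbitrary methods.

**Assumption 3.1 (Admissible methods):** A method knows $n$, $X$, $x^0$, the penalties, and $\varepsilon,\Delta,V,L$. It calls the oracles at arbitrary points of $\mathbb R^n$ and returns a point of $X$. Each decision is a Borel function of a random seed and of the earlier answers. The total number of calls is at most some number $B$, which is arbitrary but independent of $n$.

The hard instances consist of $T$ stages, each with $N$ hidden directions. A stage can be left only after a fixed fraction of its directions has been found, and a call discloses at most one of them.

Several ingredients come from earlier work:

- the maximum of coordinates is due to Nemirovski and Yudin [19];
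- randomly embedded chains are used in [20, 21];
- a radial term that neutralizes distant queries is used in [22];
- Li and Pan [9] release one block after another by means of a clipped average, and a related block construction appears in [23].

The new points are the sharing of each stage among sets of unequal weights within the budget $V$, and the realization of the construction by projections.

Fix integers $T,N\ge1$, and put $\theta=10^{-5}$, $a=10\theta$ and $D=T(N+1)$. A point $x\in\mathbb R^D$ has entries $x_{tj}$, with $t\in[T]$ and $0\le j\le N$. Define
$$\zeta_t(x)=x_{t0},\qquad y_{tj}(x)=\sqrt N\,x_{tj}\quad(j\in[N]),\qquad \beta_t(x)=\frac1N\sum_{j=1}^N\min\{y_{tj}(x),3\}.$$
The function $\beta_t$ is 1-Lipschitz and measures progress in stage $t$, while $\zeta_t$ marks the current stage. Set
$$H_t=\frac2N\sum_{s\in[T]}\sum_{j\in[N]}\max\{y_{sj}-3,0\}+\sum_{s<t}\Big(2\beta_s-\frac12\Big)+\frac1{10}\max\{\zeta_t,-1\},$$
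$$H_t^+=H_t+\beta_t-\theta,\qquad H=\max_{t\in[T]}\max\{H_t,H_t^+\}.$$
If $\beta_s$ has coefficient $\sigma\in\{0,1,2\}$ in $H_t$ or $H_t^+$, then $y_{sj}$ enters that function only through
$$\tfrac1N\max\{\sigma y_{sj},\ 2y_{sj}-6+3\sigma\}. \tag{8}$$
All these functions are therefore convex. A *piece* of $H$ is an affine function obtained by choosing one of the $H_t,H_t^+$ and one branch in each of its maxima. Its gradient has nonnegative entries and norm at most $2.1\sqrt T$.

We also need the linear functions
$$\ell^\pm_{tj}=a(100\zeta_t\pm y_{tj}),$$
whose gradients have norm at most $\sqrt N/50$. We normalize $\rho=1$ and consider two families of instances.

**Family (P).** Take numbers $\lambda_i\ge0$ and maps $j_t:[m]\to[N]$ that are *balanced*, meaning that $\sum_{i:\,j_t(i)=j}\lambda_i=1/N$ for all $t$ and $j$. Put
$$G_i=\max\Big\{\theta,\max_t\ell^+_{t,j_t(i)}\Big\},\qquad G=\sum_i\lambda_iG_i,\qquad A_i=\frac{\lambda_i}{w_i},\qquad h_i=H+A_iG_i.$$

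**Family (S).** Put $A_i=0$, $h_i=H$ and $\psi=\max\{\theta,\max_{t,j}\ell^-_{tj}\}$.

A piece of $h_i$ is a piece of $H$ plus, if $A_i>0$, $A_i$ times one of the affine functions defining $G_i$. Pieces belonging to different indices $i$ are regarded as different.

We now turn these functions into sets. Let $n=2d$ with $d>D$, and let $E=\mathbb R^d\times\{0\}$. Take an $n\times D$ matrix $U$ with orthonormal columns in $E$, and a unit vector $o_\phi\in E^\perp$ for each piece $\phi$. The columns of $U$ and the $o_\phi$ are the *hidden vectors*. For a piece $\phi$ of $h_i$, put
$$\Lambda_i=3\sqrt T+A_i\sqrt N,\qquad r_\phi=\big(\Lambda_i^2-\|\nabla\phi\|^2+2h_i(0)-2\phi(0)\big)^{1/2},\qquad p_\phi^\pm=U\nabla\phi\pm r_\phi o_\phi.$$
The radicand is nonnegative, because $\|\nabla\phi\|\le\Lambda_i$ and $\phi\le h_i$. Fix $R\ge3\sqrt T+\sqrt N$ that bounds all the norms $\|p^\pm_\phi\|$. These norms depend neither on $d$ nor on the hidden vectors. In family (P) we make these choices for the pieces of all possible maps $j_t$ at once, which is possible since $h_i(0)=A_i\theta$ for all of them.

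The instance is given by $x^0=0$, $f_2=0$ and
$$X=\{u\in E:\|u\|\le R\},\qquad K_i=\{p^\pm_\phi:\phi\text{ a piece of }h_i\}\cup\{u:\|u\|\ge4R\},$$
$$f_1=0\ \text{ in (P)},\qquad f_1(u)=\max\{\psi(U^\top u),\sqrt N(\|u\|-R)\}\ \text{ in (S)}.$$
Expanding the square gives, for all $u\in\mathbb R^n$,
$$\min_\pm\tfrac12\|u-p_\phi^\pm\|^2=\tfrac12\|u\|^2+\tfrac12\Lambda_i^2+h_i(0)-\phi(U^\top u)-r_\phi|\langle o_\phi,u\rangle|. \tag{9}$$

### 3.1. Complexity analysis

We first show that approximate criticality is possible only in the last stage.

**Lemma 3.1:** *Let $x,z\in\mathbb R^D$ satisfy $\|x-z\|\le\theta$, and let $\xi\in\partial H(x)$. Suppose that $z-\xi\in\partial G(x)$ in family (P), or that $\xi-z\in\partial\psi(z)$ in family (S). Then $\beta_T(x)\ge1-\theta$.*

***Proof:*** *Multipliers.* Write $\xi\in\sum_t(\alpha_t\partial H_t(x)+\alpha^+_t\partial H^+_t(x))$, with convex weights supported on the functions active at $x$. Put $\omega_t=\alpha_t+\alpha_t^+$ and $c_t=\alpha_t^++2\sum_{s>t}\omega_s$. By (8) and the definition of $H_t$,
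$$c_t\le y_{tj}(\xi)\le2,\qquad 0\le\zeta_t(\xi)\le\omega_t/10.$$
Moreover, $\zeta_t(\xi)=\omega_t/10$ whenever $\zeta_t(x)>-1$.

Let $\pi_{tj}\ge0$ be the total weight of $\ell^\pm_{tj}$ in the given subgradient of $G$ or $\psi$, and put $\pi_t=\sum_j\pi_{tj}$. Then $\sum_t\pi_t\le1$ and
$$y_{tj}(z)=y_{tj}(\xi)+aN\pi_{tj},\qquad |\zeta_t(z)-\zeta_t(\xi)|\le0.01.$$
In particular $\zeta_t(x)>-1$. Therefore, for all $t$,
$$|\zeta_t-\omega_t/10|\le0.0101\quad\text{at both }x\text{ and }z. \tag{10}$$

We claim that $0\le y_{tj}(z)\le3$. In (P), this holds because balance gives $\pi_{tj}\le1/N$. In (S), it is clear when $\pi_{tj}=0$. When $\pi_{tj}>0$, the function $\ell^-_{tj}$ is active at $z$. Then $y_{tj}(z)$ is the smallest of $y_{t1}(z),\dots,y_{tN}(z)$, whose mean is at most $2+a$. This proves the claim.

The clipping in $\beta_t(z)$ thus has no effect. Since $\beta_t$ is 1-Lipschitz,
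$$\beta_t(x)\ge c_t+a\pi_t-\theta\qquad\text{for all }t. \tag{11}$$

*The first active stage has made progress.* Let $t$ be the smallest index with $\omega_t>0$, and suppose that $\beta_t(x)\le\theta$. Then (11) gives $\pi_t\le0.2$ and $\sum_{s>t}\omega_s\le\theta$, so that $\omega_t\ge1-\theta$. By (10), at both $x$ and $z$,
$$8.9\le100\zeta_t\le11.1,\qquad 100\zeta_s\le1.1\quad(s\ne t).$$

In (S), we get $\ell^-_{tj}(z)\ge5.9a$ for all $j$. On the other hand, the constant $\theta$ and all $\ell^-_{sj}(z)$ with $s\ne t$ are at most $1.1a$. Hence $\pi_t=1$, a contradiction.

In (P), we have $\sum_{s,j}\pi_{sj}^2\le1/N$. By the Cauchy–Schwarz inequality,
$$\sum_{s,j}\pi_{sj}y_{sj}(x)\le\sum_{s,j}\pi_{sj}y_{sj}(z)+\|x-z\|\le3+\theta.$$
Only active functions carry weight, and so
$$G(x)=\sum_{s,j}\pi_{sj}\ell^+_{sj}(x)+\Big(1-\sum_s\pi_s\Big)\theta\le a\,(3+\theta+0.2\cdot11.1+1.1)<7a.$$
But balance and (11) give
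$$G(x)\ge\frac1N\sum_j\ell^+_{tj}(x)\ge a\,(8.9+\beta_t(x))>8a,$$
which is again a contradiction. Thus $\beta_t(x)>\theta$ in both families.

*That stage is the last one.* We now have $H_t^+(x)>H_t(x)$, so $\alpha_t=0$ and $c_t\ge\sum_{s\ge t}\omega_s=1$. By (11), $\beta_t(x)\ge1-\theta$. If $t<T$, then (10) yields
$$H_{t+1}(x)-H_t^+(x)=\beta_t(x)+\theta-\tfrac12+\tfrac1{10}\big(\zeta_{t+1}(x)-\zeta_t(x)\big)>0.$$
This forces $\alpha_t^+=0$, contrary to $\omega_t>0$. Hence $t=T$. ■

**Proposition 3.2 (Gaps and critical points):** *In both families,*
$$\varphi(0)-\inf_X\varphi\le\tfrac92T,\qquad \varphi(0)-\inf_Xf\le9T+N\sum_iw_iA_i^2 .$$
*Every $u\in X$ with $\nu(u)\le\theta^2/2$ satisfies $\beta_T(U^\top u)\ge1-\theta$.*

***Proof:*** Let $u\in X$ and $x=U^\top u$. The points $p^\pm_\phi$ lie within $2R$ of $u$, and the rest of $K_i$ is at distance at least $3R$. By (9),
$$\mathrm d^2_{K_i}(u)=\tfrac12\|u\|^2-h_i(x)+h_i(0)+\tfrac12\Lambda_i^2,$$
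and the component in $E$ of any point of $\mathrm{Co}\,\mathrm P_{K_i}(u)$ belongs to $U\partial h_i(x)$.

The function $h=\sum_iw_ih_i$ equals $H+G$ in (P) and $H$ in (S). The bound $\sum\pi_{sj}^2\le1/N$ shows that all subgradients of $G$ have norm at most $101a$. So $h$ is $3\sqrt T$-Lipschitz. Since $0$ minimizes $f$, we obtain
$$\varphi(u)-\varphi(0)\ge\tfrac12\|u\|^2-3\sqrt T\|u\|\ge-\tfrac92T,\qquad \varphi(0)-\inf_Xf=\tfrac12\sum_iw_i\Lambda_i^2 .$$
Both gap estimates follow.

Now let $p$ attain $\nu(u)\le\theta^2/2$. Its component in $E$ is $U\xi'$ for some $\xi'\in\partial h(x)$. In (P), set $z=\xi'\in\partial H(x)+\partial G(x)$. In (S), let $z$ minimize $\psi+\frac12\|\cdot-\xi'\|^2$, so that $\xi'-z\in\partial\psi(z)$; recall that $f=\psi(U^\top\cdot)$ on $X$. In both cases $\|z\|\le R$, and $Uz$ minimizes $f+\frac12\|\cdot-p\|^2$ over $X$. Strong convexity gives $\|x-z\|\le\|u-Uz\|\le\theta$, and Lemma 3.1 applies. ■

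We next specify the oracles. Each answer has a *label*, and ties are broken by a fixed order on the labels.

- A projection at $u$ is either a point $p^\pm_\phi$ or the radial point $u\max\{1,4R/\|u\|\}$. Its label is $(\phi,\pm)$ or "radial".
- In (S), a first-order call returns the value and the gradient of an active function among $\theta$, the $\ell^-_{tj}(U^\top\cdot)$ and the radial term. Its label is that function. In (P), the call returns zero.

A label *names* the columns of $U$ at which the gradient of its affine function, if it has one, is nonzero. The label $(\phi,\pm)$ also names $o_\phi$. Every answer is determined by the query, the label and the named vectors.

**Lemma 3.3:** *Fix an admissible method and $\tau>0$. For large $d$, the hidden vectors can be chosen so that the following holds with probability at least $9/10$ over the seed, simultaneously for all maps $j_t$. Every point $u$ that is queried or returned satisfies*
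$$|\langle o,u\rangle|\le\tau\|u\|\quad\text{for each hidden vector }o\text{ not named by an earlier answer.} \tag{12}$$

***Proof:*** Draw $U$ uniformly, and draw the $o_\phi$ independently and uniformly from the unit sphere of $E^\perp$. Fix the seed and a sequence of at most $B$ labels. Give the method the answers prescribed by these labels, whether or not they are correct, and let $u$ be its next point. Put $u=0$ if the labels do not fit its calls.

Then $u$ is a Borel function of the vectors named in the sequence. Conditionally on those vectors, any other hidden vector $o$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. The spherical cap estimate [24, Lemma 2.2] gives
$$\mathbb P\big(|\langle o,u\rangle|>\tau\|u\|\big)\le2\exp\big(-(d-D)\tau^2/2\big).$$
The numbers of label sequences and of hidden vectors are finite and independent of $d$. For large $d$, the union of all these events therefore has probability at most $1/10$. Every actual run follows one of the sequences. Fubini's theorem now provides a fixed choice of hidden vectors. ■

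From now on, $\tau$ is chosen so that
$$12R^2\sqrt D\,\tau<\gamma:=\min\big(\{\theta/2,\ 6/N\}\cup\{\theta A_i:A_i>0\}\big).$$
For $t\in[T]$ and $Z\subset[N]$, define the index set
$$C(t,Z)=\{(s,j):s<t,\ 0\le j\le N\}\cup\{(t,0)\}\cup\{(t,j):j\in Z\}.$$

**Proposition 3.4 (One direction per call):** *Suppose that the columns named so far have their indices in $C(t,Z)$, where $|Z|\le\theta N/6$, and that the next point $u$ satisfies (12).*

*(a) A projection onto $K_i$ at $u$ names no column outside $C(t,Z\cup\{j_t(i)\})$ if $A_i>0$, and none outside $C(t,Z)$ if $A_i=0$.*

*(b) A first-order call at $u$ names no column outside $C(t,Z\cup\{j\})$, for some $j$.*

*(c) If $u\in X$, its distance to every $(\theta^2/2)$-critical point is at least $1-2\theta$.*

***Proof:*** If $\|u\|\ge4R$, no answer names anything, so assume $\|u\|<4R$. Let $x'$ be obtained from $U^\top u$ by setting the entries outside $C(t,Z)$ to zero. Then
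$$\|x'-U^\top u\|\le4R\sqrt D\,\tau,\qquad \beta_t(x')\le\frac{3|Z|}N\le\frac\theta2 .$$
For $s>t$, the functions $\beta_s$, $\zeta_s$ and $\ell^\pm_{sj}$ vanish at $x'$.

(a) At $x'$ we have $H_t^+\le H_t-\theta/2$. For $s>t$ we also have $H_s^+<H_s\le H_t+\theta-0.4$. In the other functions defining $H$, an entry outside $C(t,Z)$ occurs only through (8) with $\sigma=0$. Choosing the nonconstant branch there loses $6/N$. Consequently,
$$\phi_1(x')\le H(x')-\gamma\quad\text{for every piece }\phi_1\text{ of }H\text{ whose gradient is not supported in }C(t,Z). \tag{13}$$

Suppose that the answer is $p^\pm_\phi$. If $\phi$ has occurred before, nothing new is named. Otherwise $o_\phi$ has not been named, and $r_\phi|\langle o_\phi,u\rangle|\le4R^2\tau$. By (9), $\phi(U^\top u)\ge h_i(U^\top u)-4R^2\tau$. Both $\phi$ and $h_i$ are $R$-Lipschitz, so
$$h_i(x')-\phi(x')\le12R^2\sqrt D\,\tau<\gamma .$$
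By (13), the part of $\phi$ coming from $H$ has its gradient supported in $C(t,Z)$. If $A_i>0$, the part coming from $G_i$ cannot be an $\ell^+_{sj}$ with $s>t$, since this would lose at least $\theta A_i\ge\gamma$. This proves (a).

(b) Only family (S) matters. For $s>t$, we have $\ell^-_{sj}(U^\top u)\le4R^2\sqrt D\,\tau<\theta$, so this function is inactive.

(c) We have $\beta_T(U^\top u)\le\theta/2+4R\sqrt D\,\tau\le\theta$. As $\beta_T$ is 1-Lipschitz, the claim follows from Proposition 3.2. ■

It remains to choose the parameters.

**Theorem 3.5 (Lower bounds):** *There is a universal constant $c>0$ with the following property. Let $\rho_1,\dots,\rho_m>0$, $L>0$, $\Delta\le V$ and $0<\varepsilon\le c\Delta$. Consider an admissible method in one of these situations:*

*(a) it uses at most $c\,M(V/\varepsilon)\Delta/\varepsilon$ projections;*

*(b) it is deterministic, the penalties are equal, and it uses at most $c\,m\Delta/\varepsilon$ projections;*

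*(c) $\varepsilon\le cL^2/\rho$, and it uses at most $c\,\Delta L^2/(\rho\varepsilon^2)$ first-order calls.*

*Then, in sufficiently large dimension, there is an instance of (1) with these penalties that satisfies (2), has compact $X$, has $f_2=0$ and a convex $L$-Lipschitz $f_1$, and on which the method fails. More precisely, with probability at least $9/10$, its output is farther than $\sqrt{\varepsilon/\rho}$ from every $\varepsilon$-critical point. In (a) and (b), one can take $f=0$.*

***Proof:*** Rescaling lengths and function values preserves the ratios $\Delta/\varepsilon$, $V/\varepsilon$ and $L^2/(\rho\varepsilon)$, as well as the conclusion. We may thus assume that $\rho=1$ and $\varepsilon=\theta^2/2$. For small $c$ we then have $\Delta\ge24/\theta$.

Take $T=\lfloor\Delta/18\rfloor\ge\Delta/36$. By Proposition 3.2, condition (2) holds as soon as
$$N\sum_iw_iA_i^2\le V/2. \tag{14}$$
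We choose the hidden vectors by Lemma 3.3 and work on the event (12).

Count only projections in family (P), and only first-order calls in family (S). Put $N_0=\lfloor\theta N/6\rfloor+1$. Induction with Proposition 3.4 shows that after $(t-1)N_0+s$ counted calls, where $t\le T$ and $0\le s<N_0$, all named columns lie in some $C(t,Z)$ with $|Z|\le s$. Since $\theta NT/6<N_0T$, Proposition 3.4(c) shows that
$$\text{a method making at most }\theta NT/6\text{ counted calls fails.} \tag{15}$$

(a) Let $b=V/2\ge1$, so that $M(b)\ge1$. Scan the indices $i$, and close a group as soon as its numbers $\min\{1,bw_i\}$ sum to at least one. Each closed group has sum less than two, and the remainder has sum less than one. Add the remainder to the last group.

This gives a partition $I_1,\dots,I_N$ of $[m]$ with $N\ge M(b)/3$ and $W_j:=\sum_{i\in I_j}w_i\ge1/b$. Use family (P), with $j_t(i)=j$ and $\lambda_i=w_i/(NW_j)$ for $i\in I_j$. These maps are balanced, and
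$$N\sum_iw_iA_i^2=\frac1N\sum_j\frac1{W_j}\le b,$$
which is (14). The function $M$ is concave with $M(0)=0$, so $M(b)\ge\frac{\theta^2}4M(V/\varepsilon)$. Now apply (15).

(c) Use family (S) with $N=\lfloor L^2\rfloor$, which is at least $L^2/2$ for small $c$. Then $f_1$ is $L$-Lipschitz, (14) is trivial, and (15) applies.

(b) Let $N=6/\theta$. If $m<N$, the claim follows from (a) after decreasing $c$. Otherwise put $m'=\lfloor m/N\rfloor$. Use family (P), with $\lambda_i=1/(Nm')$ for $i\le Nm'$ and $\lambda_i=0$ for the other indices. The left-hand side of (14) is $m/m'\le2N\le V/2$.

By Lemma 3.3, property (12) holds for all maps $j_t$, so we may choose the maps during the run. Divide the projections into consecutive phases of $m'$ calls. Whenever $K_i$ is called in phase $t$, set $j_t(i)=1$. At the end of the phase, complete $j_t$ to a balanced map. This is possible because at most $m'$ indices have received the value $1$.

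By Proposition 3.4(a), the columns named in phase $t$ lie in $C(t,\{1\})$. In particular, no returned piece involves an $\ell^+_{sj}$ with $s>t$, since it would name column $(s,0)$. An answer from $K_i$ in phase $t$ is therefore selected from a list that depends only on $j_1(i),\dots,j_t(i)$. These values are already fixed, so all answers remain correct for the completed maps.

By Proposition 3.4(c), the method fails if it makes at most $Tm'$ projections. Finally, $Tm'\ge Tm/(2N)$. ■

Combining the two sections gives the main result.

**Theorem 3.6 (Optimal complexity):** *Fix penalties $\rho_1,\dots,\rho_m>0$, bounds $\Delta\le V$, and $0<\varepsilon\le c\min\{\Delta,L^2/\rho\}$, where $c\le1$ is as in Theorem 3.5. Consider the instances of (1), in all dimensions, that satisfy Assumption 2.1 and (2), with $f_1$ being $L$-Lipschitz and $f_2$ convex. Among admissible methods that return an $\varepsilon$-critical point with probability at least $1/2$, the optimal worst-case numbers of calls are, up to universal constant factors,*
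$$\frac\Delta\varepsilon\sum_{i=1}^m\min\Big\{1,\frac{\rho_iV}{\rho\,\varepsilon}\Big\}\quad\text{projections},\qquad\qquad \frac{\Delta L^2}{\rho\,\varepsilon^2}\quad\text{first-order calls}.$$
*Algorithm 1 attains both simultaneously. For deterministic methods and equal penalties, the optimal orders are $m\Delta/\varepsilon$ and $\Delta L^2/(\rho\varepsilon^2)$, and the exact variant attains both.*

***Proof:*** Theorem 3.5 gives the lower bounds.

For the randomized upper bounds, apply Theorem 2.5 with $\chi=1$, $\kappa=1/2$ and accuracy $\varepsilon/4$. Abort the run if the number of projections would exceed four times its mean. By Markov's inequality, aborting has probability at most $1/4$, and so does the event $\nu(\hat x)>\varepsilon$. The counts follow from (6) and from $M(\lambda b)\le\lambda M(b)$ for $\lambda\ge1$.

The deterministic upper bounds follow from Theorem 2.4(b) and (6), with $\delta=\varepsilon$. ■

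**Remark 3.1:** With equal penalties, the optimal number of projections is of order $\frac\Delta\varepsilon\min\{m,V/\varepsilon\}$. For $m\le V/\varepsilon$, it is thus optimal to project onto every set at every serious step, even among randomized methods. Beyond that threshold, randomization saves a factor of order $m\varepsilon/V$.

## 4. Concluding remarks

The self-stabilizing master program of [1] needs no proximal term for weakly convex $f_2$, once a line search is added. For convex $f_2$ and Lipschitz $f_1$, combining it with sampled projections gives the optimal dimension-free complexity at small $\varepsilon$, for both oracles and every choice of penalties.

We have not shown that the dependence on $\mu/\rho$ in Theorem 2.5 is optimal. The lower bounds use large dimensions and specially constructed sets, so better rates may hold in fixed dimension or for structured sets such as sparsity constraints. The numerical behaviour of the sampled method remains to be studied.

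## References

[1] van Ackooij W, de Oliveira W. Algorithms for nonsmooth optimization models under distance-to-set penalties. Optimization. 2025. doi: 10.1080/02331934.2025.2567647

[2] Xu J, Chi EC, Lange K. Generalized linear model regression under distance-to-set penalties. NIPS; 2017.

[3] Keys KL, Zhou H, Lange K. Proximal distance algorithms: theory and practice. J Mach Learn Res. 2019;20(66):1–38.

[4] Syrtseva K, de Oliveira W, Demassey S, et al. Minimizing the difference of convex and weakly convex functions via bundle method. Pac J Optim. 2024;20(4):699–741.

[5] Kiwiel KC. Efficiency of proximal bundle methods. J Optim Theory Appl. 2000;104:589–603.

[6] Díaz M, Grimmer B. Optimal convergence rates for the proximal bundle method. arXiv:2105.07874.

[7] Liang J, Monteiro RDC, Zhang H. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896.

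[8] Liao FY, Zheng Y. A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804.

[9] Li J, Pan S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[10] Liu K, Wu Q. Large initial gaps in weakly convex optimization. arXiv:2612.06342.

[11] Fang C, Li CJ, Lin Z, Zhang T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS; 2018.

[12] Nguyen AD, Yurtsever A, Sra S, Toh KC. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657.

[13] Peng Y, Tang Z, Jia W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[14] Arjevani Y, Carmon Y, Duchi JC, et al. Lower bounds for non-convex stochastic optimization. Math Program. 2023;199:165–214.

[15] Necoara I, Richtárik P, Patrascu A. Randomized projection methods for convex feasibility problems: conditioning and convergence rates. arXiv:1801.04873.

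[16] Horváth S, Richtárik P. Nonconvex variance reduced optimization with arbitrary sampling. arXiv:1809.04146.

[17] Ghadimi S, Lan G, Zhang H. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math Program. 2016;155:267–305.

[18] Khaled A, Richtárik P. Better theory for SGD in the nonconvex world. Trans Mach Learn Res. 2023.

[19] Nemirovski AS, Yudin DB. Problem complexity and method efficiency in optimization. Wiley; 1983.

[20] Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. NIPS; 2016.

[21] Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. Math Program. 2020;184:71–120.

[22] Diakonikolas J, Guzmán C. Lower bounds for parallel and randomized convex optimization. J Mach Learn Res. 2020;21(5):1–31.

[23] Kornowski G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

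[24] Ball K. An elementary introduction to modern convex geometry. In: Flavors of geometry. Cambridge University Press; 1997. p. 1–58.
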